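\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\newcommand{\sect}[1]{\par\bigskip\refstepcounter{section}\textbf{\thesection. #1.}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\bu}{\bar u}
\newcommand{\tJ}{\widetilde J}
\newcommand{\bJ}{\mathbf J}
\newcommand{\tbJ}{\widetilde{\mathbf J}}
\newcommand{\bS}{\mathbf S}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

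\title{\bf Smooth Relaxation and Necessary Optimality Conditions from a Local Estimate on Needle Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} We consider a cost functional on a set of controls closed under concatenation. The control domain is an arbitrary set, and there is no state equation. Suppose that the cost is bounded and uniformly continuous under needle variations. Suppose also that, for some $k\ge2$, its mixed difference over $k$ needles lying in one dyadic interval $I$ is uniformly $O(|I|^s)$, where $s>1$ is not an integer. We prove that the cost extends, with the same infimum, to a functional of class $C^s$ on a convex set of mixtures of controls. Under finitely many constraints of the same kind, this gives a maximum principle if $s>1$ and a second-order necessary condition if $s>2$. Both are stated through generalized limits of sums over one or two needles. The class $C^s$ and both thresholds are sharp. The results apply to stochastic Volterra equations with bounded smooth coefficients, control in the diffusion, and any Hurst exponent in $(0,1]$.
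\end{quote}

\sect{Introduction} This paper derives first- and second-order necessary conditions for optimal controls from the cost functional alone. For control domains with no linear structure, such conditions have been obtained for one class of systems at a time. For ordinary differential equations, second-order conditions which follow upon Pontryagin's maximum principle are due to Gabasov and Kirillova \cite{GK}, Warga \cite{Wa} and Lou \cite{Lou}; see \cite{DZ}, \cite{Io}, \cite{PS} for later work. For stochastic equations with control in the diffusion, see \cite{Pe} at first order and \cite{ZZ} at second order. Stochastic Volterra equations are treated at first order in \cite{WY} and \cite{Ha}. All these works rest on expansions of a particular state equation. There are also abstract maximum principles, such as \cite{Ga}, \cite{Ne}, \cite{Fa}. In them the existence of a first variation, or the differentiable structure that yields it, is among the hypotheses.

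Let us recall the role of linear structure. If $x_0$ minimizes a smooth function $\phi$ on a convex set, one expands $\phi((1-\alpha)x_0+\alpha x)$ in powers of $\alpha$. The condition of order $j$ is the sign of the $j$th coefficient when the earlier ones vanish. Lou \cite{Lou} pointed out that arbitrary paths of controls cannot replace segments here, because a change of parameter changes the order. He used the segments of relaxed controls
\begin{equation}\label{chord}
p^\alpha=(1-\alpha)\delta_{\bu}+\alpha\delta_u,\qquad 0\le\alpha\le1 .
\end{equation}
The first derivative of the cost at $\alpha=0$ gives the maximum principle, and the second gives a test for singular controls. The state equation enters this argument twice: it defines the cost of $p^\alpha$, and it shows that this cost is differentiable. We show that one inequality on the values of the cost $J$ at ordinary controls does both.

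Take $k$ disjoint needle variations inside a dyadic interval $I$, and form the alternating sum $\Delta^kJ$ of the $2^k$ costs obtained by switching each of them on or off. The inequality is
\begin{equation}\label{intro}
|\Delta^kJ|\le L|I|^s,\qquad s>1 .
\end{equation}
Our main result is Theorem \ref{main}. For bounded, uniformly continuous $J$ and non-integer $s$, it deduces from \eqref{intro} that $J$ has an extension of class $C^s$ to a convex set containing the segments \eqref{chord}, with the same infimum. The Taylor coefficients are explicit. Cut the time interval into $2^n$ equal cells, and sum $\Delta^jJ$ over all sets of $j$ cells. For $j<s$ these sums are bounded in $n$, and the $j$th coefficient is their generalized limit.

For needles that are far apart, \eqref{intro} says no more than that $J$ is bounded. Yet most terms of these sums involve such needles. Thus a bound on interactions at short range controls the total interaction at long range. This matters for delayed controls and for transport equations, where distant needles interact at first order (Examples \ref{ex-delay} and \ref{ex-transport}). Moreover $k$ is free. If a needle moves the state by $|I|^\beta$, one can often obtain $s=k\beta$ from Gronwall's inequality, however small $\beta$ is.

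With finitely many equality and inequality constraints, we obtain the maximum principle for $s>1$ and a second-order condition for $s>2$. They fail for $s=1$ and $s=2$, respectively. No convexity, compactness or completeness of the control domain is used. There are three limitations. The generalized limits need not be ordinary limits, although they are when $k=2$ and for the Volterra equations of Section 5. The strict form of our conditions is not sufficient for optimality. Finally, for ordinary differential equations we use one more derivative of the data than \cite{Lou} does.

Several tools are borrowed. We replace periodic chattering by independent random choices. The resulting polynomial is Owen's multilinear extension \cite{Ow}, and its limit is akin to the extension of a game to ideal sets in \cite{AS}. Expansions in a Bernoulli parameter are also used in homogenization \cite{DG}, where they are estimated through the equation. Lemma \ref{sew} uses the telescoping argument of the sewing lemma \cite{Gu}, \cite{FP}. Lemma \ref{deriv} is in the spirit of theorems deducing joint from separate regularity, such as \cite{Jo}; here the constants must not depend on the number of variables. The use of Brouwer's theorem to obtain multipliers is classical \cite{Ne}, \cite{Wa}.

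Section 2 constructs the extension and proves its smoothness. Sections 3 and 4 give the conditions of first and second order, with examples showing sharpness. Section 5 verifies \eqref{intro} for particular systems.

\sect{Linearization of a Cost Functional} Let $U$ be a set and $\cU$ a nonempty set of maps $[0,1)\to U$, called controls. An \emph{elementary set} is a finite, possibly empty, union of intervals $[a,b)\subset[0,1)$. Its length is denoted by $|E|$. The map equal to $v$ on $E$ and to $u$ elsewhere is written $u[E,v]$. Put
$$
d(u,v)=\inf\{|E| : E\text{ is elementary and } u=v\text{ outside }E\}.
$$
For $J:\cU\to\R$ and disjoint elementary sets $E_1,\dots,E_j$, define
$$
\Delta^jJ(u,v;E_1,\dots,E_j)=\sum_{A\subset\{1,\dots,j\}}(-1)^{j-\#A}\,J\Big(u\Big[\bigcup_{i\in A}E_i,\,v\Big]\Big).
$$
Let $\cD_n$ be the partition of $[0,1)$ into $2^n$ equal half-open intervals. Its members are the dyadic intervals of level $n$. Our assumptions are as follows.

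\smallskip
(S1) $u[E,v]\in\cU$ for all $u,v\in\cU$ and all elementary $E$.

(S2) $J$ is bounded and uniformly continuous with respect to $d$. Its modulus of continuity is denoted by $\omega$.

(S3) There are an integer $k\ge2$ and numbers $s>1$, $L\ge0$ such that
\begin{equation}\label{S3}
|\Delta^kJ(u,v;E_1,\dots,E_k)|\le L|I|^s
\end{equation}
for all $u,v\in\cU$, all dyadic intervals $I$, and all disjoint elementary $E_1,\dots,E_k\subset I$.

\smallskip
Since $|I|\le1$, the exponent $s$ may always be decreased. In particular it may be taken non-integer.

Let $\cM_n$ be the set of maps $p$ from $[0,1)$ to the finitely supported probability measures on $\cU$ which take a constant value $p_K$ on each $K\in\cD_n$. The set $\cM=\bigcup_n\cM_n$ of \emph{mixtures} is convex. An \emph{increment} $h$ is a dyadic step function whose values are finitely supported signed measures on $\cU$ of total mass zero. Its norm is
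$$
\|h\|=\max_t\ h(t)^+(\cU).
$$
Thus $\|p-q\|\le1$ for mixtures $p,q$. Conversely, if $\|h\|\le1$, adding the same mass to $h^+$ and $h^-$ writes $h$ as a difference of two mixtures.

For $p\in\cM_n$, draw controls $u_K$, $K\in\cD_n$, independently with laws $p_K$. Let $u$ be the control equal to $u_K$ on $K$, and put
\begin{equation}\label{Jn}
J_n(p)=\E J(u),\qquad \tJ(p)=\Lim_{n}J_n(p).
\end{equation}
Here $\Lim$ is the limit along a fixed free ultrafilter on the positive integers. It exists for every sequence in a compact Hausdorff space and is a cluster point of that sequence. All results hold for every choice of the ultrafilter. A mixture whose values are Dirac measures is called \emph{pure}, and is identified with the corresponding concatenation. Clearly
\begin{equation}\label{inf}
\tJ=J\ \text{ on pure mixtures},\qquad \inf_{\cM}\tJ=\inf_{\cU}J .
\end{equation}

In the next three lemmas we fix $n$ and a finite subset of $\cU$. Let $P$ be the set of $p\in\cM_n$ whose values are supported in that subset. It is a product of $2^n$ simplices, and increments are taken parallel to its affine hull. Let $\cA$ be the space of functions on $P$ which are affine in each $p_K$ separately. They are polynomials, $\cA$ contains $J_n$, and $\cA$ is stable under directional derivatives $\partial_e$.

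Write $\Delta_hG(p)=G(p+h)-G(p)$. For $G\in\cA$ and $\kappa>0$, let $[G]_\kappa$ be the least constant such that
$$
|\Delta_{h_1}\cdots\Delta_{h_k}G(p)|\le[G]_\kappa|I|^\kappa
$$
whenever $I$ is dyadic of level at most $n$, the $h_i$ vanish outside $I$, and all $2^k$ points $p+\sum_{i\in A}h_i$ lie in $P$. Put $\|G\|_\kappa=\sup|G|+[G]_\kappa$. In these lemmas $C$ depends only on $k$ and $\kappa$.

\begin{Lemma}\label{couple}
Let {\rm (S1)--(S3)} hold. Then $[J_n]_s\le L$.
\end{Lemma}

\begin{proof}
Let $p,h_1,\dots,h_k,I$ be as above, and fix $K\in\cD_n$. For a control $w$, take $A=\{i:h_{i,K}(\{w\})<0\}$. Since $p+\sum_{i\in A}h_i\in P$, we see that
$$
\sum_ih_{i,K}^-\le p_K .
$$
Let $\ve_i$ be the common mass of $h_{i,K}^+$ and $h_{i,K}^-$. Then $\sum_i\ve_i\le1$. With probability $\ve_i$, give $K$ the mark $i$, and draw $u_K$ from $h_{i,K}^-/\ve_i$ and $v_K$ from $h_{i,K}^+/\ve_i$. With the remaining probability, leave $K$ unmarked and draw $u_K=v_K$ from the normalization of $p_K-\sum_ih_{i,K}^-$. If we use $v_K$ when the mark belongs to a set $A$, and $u_K$ otherwise, the resulting law is $p_K+\sum_{i\in A}h_{i,K}$.

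Do this independently for all $K$. Let $u,v$ be the two concatenations and $E_i$ the union of the cells marked $i$. The $E_i$ are disjoint subsets of $I$, and
$$
\Delta_{h_1}\cdots\Delta_{h_k}J_n(p)=\E\,\Delta^kJ(u,v;E_1,\dots,E_k).
$$
Now apply \eqref{S3}.
\end{proof}

The next lemma recovers a derivative of $G$ from a number of its values that does not depend on $n$. Define $c_0,\dots,c_{k-1}$ by
$$
\Lambda(z)=k\sum_{i=1}^{k-1}\frac{(-1)^{i-1}}{i}(z-1)^i=\sum_{i=0}^{k-1}c_iz^i .
$$
Then $\sum_ic_i=0$ and $\sum_ic_i\,i/k=1$.

\begin{Lemma}\label{sew}
Let $\kappa>1$, $G\in\cA$, $p,q\in P$ and $0\le\ell\le n$. Then
\begin{equation}\label{sewing}
\Big|\partial_{q-p}G(p)-\sum_{I\in\cD_\ell}\sum_{i=0}^{k-1}c_i\,G\Big(p+\frac ik1_I\,(q-p)\Big)\Big|\le C[G]_\kappa\,2^{-\ell(\kappa-1)} .
\end{equation}
For $\ell=n$ the left side is zero.
\end{Lemma}

\begin{proof}
Let $a_I$ be the inner sum. For $K\in\cD_n$, the function $\tau\mapsto G(p+\tau1_K(q-p))$ is affine, so $a_K$ is its slope. Hence $\sum_{K\in\cD_n}a_K=\partial_{q-p}G(p)$.

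Let $I$ be dyadic of level less than $n$, with halves $I'$ and $I''$. Put
$$
g(\tau',\tau'')=G\big(p+(\tau'1_{I'}+\tau''1_{I''})(q-p)\big),\qquad (\tau',\tau'')\in[0,1]^2 .
$$
If $X$ and $Y$ are the shifts by $1/k$ in the two variables, then
$$
a_I-a_{I'}-a_{I''}=\big(\Lambda(XY)-\Lambda(X)-\Lambda(Y)\big)g(0,0).
$$
Since $\Lambda(z)=k\log z+O(|z-1|^k)$, the polynomial in $X,Y$ vanishes to order $k$ at $(1,1)$. It is therefore a linear combination of the products $(X-1)^a(Y-1)^b$ with $a,b\le k-1$ and $a+b\ge k$. Each product, applied to $g$ at the origin, is a signed sum of $2^{a+b-k}$ mixed differences of $G$ of order $k$. Their increments vanish outside $I$, and all their points lie in $P$. Thus
$$
|a_I-a_{I'}-a_{I''}|\le C[G]_\kappa|I|^\kappa .
$$
Sum over $I\in\cD_j$ and $\ell\le j<n$. The left sides telescope before absolute values are taken, and $\sum_{j\ge\ell}2^{j(1-\kappa)}\le C2^{-\ell(\kappa-1)}$.
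\end{proof}

\begin{Lemma}\label{deriv}
Let $\kappa>1$, $G\in\cA$ and $\|e\|\le1$. Then
\begin{equation}\label{lossone}
\|\partial_eG\|_{\kappa-1}\le C\|G\|_\kappa .
\end{equation}
If $\kappa=1+\gamma$ with $0<\gamma<1$, then also
\begin{equation}\label{holder}
|\partial_eG(p)-\partial_eG(p')|\le C\|G\|_\kappa\,\|p-p'\|^\gamma,\qquad p,p'\in P .
\end{equation}
\end{Lemma}

\begin{proof}
Write $e$ as a difference of two points of $P$, and apply Lemma \ref{sew} to each of them. For $0\le\ell\le n$ we obtain
\begin{equation}\label{split}
\partial_eG=\sum_\nu b_\nu\,G\circ T_\nu+\rho_\ell,\qquad \sum_\nu|b_\nu|\le C2^\ell,\qquad \sup|\rho_\ell|\le C[G]_\kappa2^{-\ell(\kappa-1)},
\end{equation}
with $\rho_n=0$. Each $T_\nu:P\to P$ is affine, and its linear part multiplies an increment by a scalar step function with values in $[0,1]$. So it enlarges neither the norm of an increment nor the set of times where the increment is nonzero.

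The choice $\ell=0$ gives $\sup|\partial_eG|\le C\|G\|_\kappa$. Next take a $k$th difference of $\partial_eG$ whose increments vanish outside some $I\in\cD_\ell$, and use \eqref{split} with this same $\ell$. The difference is at most
$$
C2^\ell\,[G]_\kappa2^{-\ell\kappa}+2^k\sup|\rho_\ell|\le C[G]_\kappa|I|^{\kappa-1}.
$$
This proves \eqref{lossone}.

Now let $\kappa=1+\gamma$. Let $M$ be the supremum over $\|e\|\le1$ of the $\gamma$-H\"older constants of $\partial_eG$. It is finite, since $G$ is a polynomial. When $p,p+2h\in P$,
$$
|\Delta_h^2G(p)|\le\int_0^1|\partial_hG(p+h+\tau h)-\partial_hG(p+\tau h)|\,d\tau\le M\|h\|^{1+\gamma}.
$$
The same bound holds for each $G\circ T_\nu$. Fix $p,q\in P$ and put $\phi(\tau)=\partial_eG(p+\tau(q-p))$. For $0<\tau\le1/2$ and every $\delta>0$,
$$
|\phi(2\tau)-2\phi(\tau)+\phi(0)|\le C\|G\|_\kappa\,\delta^\gamma+CM\tau^{1+\gamma}/\delta .
$$
Indeed, for $2^{-n}\le\delta\le1$ use \eqref{split} with $2^{-\ell}\le\delta<2^{1-\ell}$. For smaller $\delta$ use $\ell=n$, and for $\delta>1$ use the bound on $\sup|\partial_eG|$. With $\delta=R\tau$ and $R\ge1$, the right side becomes $B\tau^\gamma$, where
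$$
B=C\big(R^\gamma\|G\|_\kappa+M/R\big).
$$

Let $m=\sup_{0<\tau\le1}\tau^{-\gamma}|\phi(\tau)-\phi(0)|$, which is finite. For $\tau\le1/2$ we have
$$
2|\phi(\tau)-\phi(0)|\le|\phi(2\tau)-\phi(0)|+B\tau^\gamma .
$$
Hence $m\le\max\{2^{\gamma-1}m+B/2,\ 4\sup|\phi|\}$, and so $m\le CB$.

Finally, let $\eta=\|p-p'\|>0$, and write $p'-p=\eta(q-q')$ with $q,q'\in P$. For $\tau=\eta/(1+\eta)$,
$$
p+\tau(q-p)=p'+\tau(q'-p').
$$
The bound for $m$, used on both segments, gives $M\le C(R^\gamma\|G\|_\kappa+M/R)$. The constant does not depend on $R$. Taking $R$ large absorbs the last term and proves \eqref{holder}.
\end{proof}

For $\bu,u\in\cU$, define the \emph{needle sums}
\begin{equation}\label{sums}
S_{j,n}(u)=\sum_{\{K_1,\dots,K_j\}\subset\cD_n}\Delta^jJ(\bu,u;K_1,\dots,K_j),
\end{equation}
taken over all sets of $j$ distinct cells. We can now prove the main result.

\begin{Theorem}\label{main}
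Let {\rm (S1)--(S3)} hold with $s=r+\gamma$, where $r\ge1$ is an integer and $0<\gamma<1$. There is a constant $C_J=C(k,s)(\sup|J|+L)$ with the following properties.

{\rm (i)} For every $n$, all $p,p'\in\cM_n$, and all increments $e_i$ of level $n$ and norm at most one,
$$
|D^jJ_n(p)[e_1,\dots,e_j]|\le C_J\quad(j\le r),\qquad
\big|\big(D^rJ_n(p)-D^rJ_n(p')\big)[e_1,\dots,e_r]\big|\le C_J\|p-p'\|^\gamma .
$$

{\rm (ii)} The extension $\tJ$ is of class $C^s$ on $\cM$. That is, the multilinear forms $D^j\tJ(p)=\Lim_nD^jJ_n(p)$, $j\le r$, satisfy the same bounds, and each is the derivative of the preceding one along every segment of $\cM$.

{\rm (iii)} For $\bu,u\in\cU$ and $1\le j\le r$, we have $|S_{j,n}(u)|\le C_J$. With $S_j(u)=\Lim_nS_{j,n}(u)$,
\begin{equation}\label{taylor}
\Big|\tJ\big((1-\alpha)\delta_{\bu}+\alpha\delta_u\big)-J(\bu)-\sum_{j=1}^r\alpha^jS_j(u)\Big|\le C_J\,\alpha^s,\qquad0\le\alpha\le1 .
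\end{equation}
\end{Theorem}

\begin{proof}
Each inequality in (i) involves finitely many controls, so we may work on a set $P$ as above. Lemma \ref{couple} gives $\|J_n\|_s\le\sup|J|+L$. Applying \eqref{lossone} $j$ times bounds $\|\partial_{e_1}\cdots\partial_{e_j}J_n\|_{s-j}$ for $j\le r$. Then apply \eqref{holder} to $\partial_{e_1}\cdots\partial_{e_{r-1}}J_n$. This proves (i).

By (i), the derivatives of order at most $r$, in fixed directions, are bounded and equicontinuous on any segment. By the Arzel\`a--Ascoli theorem they converge there uniformly along the ultrafilter. This proves (ii).

For each $K$, averaging over the choice of $\bu$ or $u$ on $K$ is the identity plus $\alpha$ times the difference operator on $K$. Multiplying these operators gives
$$
J_n(p^\alpha)=J(\bu)+\sum_{j\ge1}\alpha^jS_{j,n}(u).
$$
Thus $j!\,S_{j,n}(u)$ is the $j$th derivative at $\alpha=0$, and (iii) follows from (i) and Taylor's formula.
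\end{proof}

When $k=2$, the extension is forced by $J$.

\begin{Proposition}\label{unique}
Let {\rm (S1)--(S3)} hold with $k=2$. Then $J_n(p)$ converges for every $p\in\cM$, and so do the sums $S_{j,n}(u)$ with $j<s$. Moreover, $\tJ$ is the only bounded function $G$ on $\cM$ which equals $J$ on pure mixtures and satisfies $\Delta_h^2G=o(|I|)$, uniformly for increments $h$ vanishing outside a dyadic interval $I$.
\end{Proposition}

\begin{proof}
By Lemma \ref{couple}, $\tJ$ is such a function. Let $G$ be any such function, and let $2^{-n}\ve_n$ bound its second differences on intervals of level $n$, with $\ve_n\to0$.

A bounded function on $[0,1]$ whose second differences are at most $\delta$ differs from its affine interpolant by at most $\delta$. Indeed, every point is midway between an endpoint and a point of $[0,1]$, so the largest deviation $M$ satisfies $2M\le M+\delta$. By induction, the deviation on a simplex with $m+1$ vertices is at most $m\delta$.

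Suppose that each value of $p\in\cM_n$ has at most $m+1$ atoms. Replace the $p_K$, one at a time, by Dirac measures drawn from them. Each step changes the expectation of $G$ by at most $m2^{-n}\ve_n$. Hence $|G(p)-J_n(p)|\le m\ve_n\to0$. In particular $\tJ$ does not depend on the ultrafilter. By \eqref{taylor} neither does $S_j(u)$, so the bounded sequence $S_{j,n}(u)$ converges.
\end{proof}

To handle equality constraints we need more than \eqref{inf}. A whole simplex of mixtures must be approximated by a continuous family of controls. Let $\bJ$ be a finite vector of functionals, each satisfying (S1)--(S3). For $u_0,\dots,u_m\in\cU$ and a probability vector $\theta=(\theta_0,\dots,\theta_m)$, put $p^\theta=\sum_j\theta_j\delta_{u_j}$.

\begin{Lemma}\label{real}
For every $\ve>0$ there is a $d$-continuous map $\theta\mapsto w^\theta\in\cU$ such that, for all $\theta$,
$$
|\bJ(w^\theta)-\tbJ(p^\theta)|\le\ve,\qquad d(w^\theta,u_0)\le1-\theta_0+\ve .
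$$
\end{Lemma}

\begin{proof}
Starting from $0$, cut the circle $\R/\mathbb Z$ into consecutive half-open arcs $\Gamma_j(\theta)$ of lengths $\theta_j$. Let $\zeta_K$, $K\in\cD_n$, be independent and uniform on the circle. For $t\in K$, define
$$
u^\theta(t)=u_j(t)\ \text{ if }\zeta_K\in\Gamma_j(\theta),\qquad
w^\theta(t)=u_j(t)\ \text{ if }\zeta_K+t-\inf K\in\Gamma_j(\theta).
$$
Both belong to $\cU$ by (S1). For each outcome $w^\theta$ is continuous in $\theta$, and $\E\bJ(u^\theta)=\bJ_n(p^\theta)$.

By (S2), each component $J$ is the uniform limit, as $R\to\infty$, of the $R$-Lipschitz functionals $J_{(R)}(u)=\inf_v\{J(v)+R\,d(u,v)\}$. Revealing the $\zeta_K$ one at a time writes $J_{(R)}(u^\theta)-\E J_{(R)}(u^\theta)$ as a sum of $2^n$ orthogonal terms, each bounded by $R2^{-n}$. Therefore the variance of $J(u^\theta)$ tends to zero as $n\to\infty$.

Fix $\eta>0$ and a finite $\eta$-net $\Theta$ of the simplex in the $\ell^1$ norm. Let $2^{-n}\le\eta$, and let $\theta$ be within $\eta$ of $\theta'\in\Theta$. Then $w^\theta=u^{\theta'}$ on each $K$ for which $\zeta_K$ is farther than $2\eta$ from the cut points of $\theta'$. By the law of large numbers and the variance bound, the following hold for all $\theta'\in\Theta$ with probability tending to one: the remaining cells have total length at most $5(m+1)\eta$, and
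$$
d(u^{\theta'},u_0)\le1-\theta_0'+\eta,\qquad|\bJ(u^{\theta'})-\bJ_n(p^{\theta'})|\le\eta .
$$
For infinitely many $n$ we also have $|\bJ_n(p^{\theta'})-\tbJ(p^{\theta'})|\le\eta$ on $\Theta$. Choose a large such $n$ and an outcome with these properties. For small $\eta$, the conclusion follows from (S2) and the Lipschitz continuity of $\tbJ$.
\end{proof}

\sect{Pontryagin's Maximum Principle} Let $\bJ=(J^0,\dots,J^l)$, and consider the problem
\begin{equation}\label{P}
\text{minimize }J^0(u)\quad\text{subject to}\quad J^i(u)\le0\ \ (1\le i\le l_1),\qquad J^i(u)=0\ \ (l_1<i\le l).
\end{equation}
Local minimizers are understood with respect to $d$. We first construct a Hamiltonian for one functional $J$ along a control $\bu$. For $v\in\cU$, put
$$
H_n(t,v)=-2^n\big(J(\bu[K,v])-J(\bu)\big),\qquad t\in K\in\cD_n .
$$

\begin{Lemma}\label{ham}
Let {\rm (S1)--(S3)} hold. Then $H(\cdot,v)=\Lim_nH_n(\cdot,v)$ exists in the weak topology of $L^1(0,1)$. Moreover $H(\cdot,\bu)=0$, and for every dyadic interval $I$,
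\begin{equation}\label{HS}
S_1(\bu[I,v])=-\int_IH(t,v)\,dt .
\end{equation}
\end{Lemma}

\begin{proof}
Let $E$ be a union of cells of $\cD_n$. Apply Lemma \ref{sew} to $J_n$, with $p=\delta_{\bu}$ and with $q$ equal to $\delta_v$ on $E$ and to $\delta_{\bu}$ elsewhere. All values of $J_n$ occurring in \eqref{sewing} are within $\omega(|E|)$ of $J(\bu)$, and $\sum_ic_i=0$. Hence
$$
\Big|\int_EH_n(t,v)\,dt\Big|\le CL2^{-\ell(s-1)}+C2^\ell\omega(|E|).
$$
This holds also for $\ell>n$, because the formula is exact at level $n$. Taking $\ell=0$ and $E=\{\pm H_n>0\}$ bounds $H_n$ in $L^1$. Taking $E=\{\pm H_n>R\}$, and letting first $R\to\infty$ and then $\ell\to\infty$, proves uniform integrability. By the Dunford--Pettis theorem the weak limit exists. Finally, \eqref{HS} holds for $S_{1,n}$ and $H_n$ as soon as $2^{-n}\le|I|$.
\end{proof}

Let $H^i$ and $S_j^i$ correspond to $J^i$, and write $\bS_j=(S_j^0,\dots,S_j^l)$. Let $\lambda\in\R^{l+1}$ be nonzero, with $\lambda_i\ge0$ for $0\le i\le l_1$ and $\lambda_iJ^i(\bu)=0$ for $1\le i\le l_1$. We call $\lambda$ a \emph{multiplier} if, for every $v\in\cU$,
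\begin{equation}\label{max}
\sum_{i=0}^l\lambda_iH^i(t,v)\le\sum_{i=0}^l\lambda_iH^i(t,\bu)\qquad\text{for a.e. }t .
\end{equation}

In the proofs we subtract a constant from $J^0$, and discard the inactive inequalities, which remain true near $\bu$ by (S2). Then $\bJ(\bu)=0$. Put
$$
\cN=\{y\in\R^{l+1}: y_i\le0\text{ for }i\le l_1,\ \ y_i=0\text{ for }i>l_1\},\qquad e_v=\delta_v-\delta_{\bu}.
$$
The following lemma serves for both orders.

\begin{Lemma}\label{sep}
Let each $J^i$ satisfy {\rm (S1)--(S3)}, and let $\bu$ be a local minimizer of \eqref{P}, normalized as above. Let $u\in\cU$, $y^1\in\cN$ and $y^2\in\R^{l+1}$. Suppose that for any $v_1,\dots,v_m\in\cU$,
\begin{equation}\label{exp}
\tbJ\Big(\delta_{\bu}+\alpha e_u+\alpha^2\sum_j\mu_je_{v_j}\Big)=\alpha y^1+\alpha^2\Big(y^2+\sum_j\mu_j\bS_1(v_j)\Big)+o(\alpha^2)
\end{equation}
as $\alpha\to0^+$, uniformly for $\mu$ in bounded subsets of $[0,\infty)^m$. Then there is a multiplier $\lambda$ with $\ip{\lambda,y^2}\ge0$.
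\end{Lemma}

\begin{proof}
Let $\mathcal C$ be the convex cone generated by the vectors $\bS_1(v)$, $v\in\cU$. We claim that $0$ is not an interior point of the convex set $y^2+\mathcal C-\cN$.

Otherwise this set contains a simplex $Z$ with $0$ in its interior. Representing its vertices and interpolating, we find $v_1,\dots,v_m$ and affine maps $\mu:Z\to[0,\infty)^m$, $y:Z\to\cN$ such that
$$
z=y^2+\sum_j\mu_j(z)\bS_1(v_j)-y(z),\qquad z\in Z .
$$
Apply Lemma \ref{real} to $\bu,u,v_1,\dots,v_m$ with $\ve=\alpha^3$. By \eqref{exp}, for small $\alpha$ there is a continuous $w:Z\to\cU$ with $d(w(z),\bu)=O(\alpha)$ and
$$
\Psi(z):=\alpha^{-2}\big(\bJ(w(z))-\alpha y^1\big)-y(z)=z+o(1)
$$
uniformly on $Z$. Fix $z^*=(-\eta,0,\dots,0)$ in the interior of $Z$, with $\eta>0$. For small $\alpha$, the continuous map $z\mapsto z^*+z-\Psi(z)$ sends $Z$ into itself. At a fixed point, which exists by Brouwer's theorem,
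$$
\bJ(w(z))=\alpha y^1+\alpha^2(y(z)+z^*).
$$
Thus $w(z)$ is feasible and has negative cost. This contradiction proves the claim.

Consequently there is $\lambda\ne0$ with $\ip{\lambda,y^2+c-y}\ge0$ for all $c\in\mathcal C$ and $y\in\cN$. Since $\mathcal C$ and $\cN$ are cones, we get $\ip{\lambda,y^2}\ge0$, $\lambda_i\ge0$ for $i\le l_1$, and $\ip{\lambda,\bS_1(v)}\ge0$ for all $v$. Apply the last inequality to $\bu[I,v]$ for every dyadic $I$. Then \eqref{HS} and Lebesgue's differentiation theorem give \eqref{max}.
\end{proof}

\begin{Theorem}\label{pmp}
Let $J^0,\dots,J^l$ satisfy {\rm (S1)--(S3)}. Then every local minimizer of \eqref{P} has a multiplier.
\end{Theorem}

\begin{proof}
Decrease $s$ so that $1<s<2$. By Theorem \ref{main},
$$
\tbJ\Big(\delta_{\bu}+\alpha^2\sum_j\mu_je_{v_j}\Big)=\alpha^2\sum_j\mu_j\bS_1(v_j)+O(\alpha^{2s}).
$$
Apply Lemma \ref{sep} with $u=\bu$ and $y^1=y^2=0$.
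\end{proof}

\sect{Second-Order Necessary Conditions} Call a control $u$ \emph{critical} at $\bu$ if $S_1^i(u)\le0$ for the cost and the active inequalities, and $S_1^i(u)=0$ for the equalities. At an unconstrained minimizer this means that $u$, like $\bu$, maximizes the Hamiltonian almost everywhere. These are the singular controls of \cite{Lou}. The quantity which tests them is
\begin{equation}\label{S2}
S_2(u)=\Lim_n\sum_{\{K,K'\}\subset\cD_n}\Big(J(\bu[K\cup K',u])-J(\bu[K,u])-J(\bu[K',u])+J(\bu)\Big),
\end{equation}
where the sum is over pairs of distinct cells.

\begin{Theorem}\label{second}
Let $J^0,\dots,J^l$ satisfy {\rm (S1)--(S3)} with $s>2$, and let $\bu$ be a local minimizer of \eqref{P}. For every critical $u$ there is a multiplier $\lambda$, which may depend on $u$, such that
\begin{equation}\label{soc}
\sum_{i=0}^l\lambda_iS_2^i(u)\ge0 .
\end{equation}
If there are no constraints, $j<s$, and $S^0_1(u)=\dots=S^0_{j-1}(u)=0$, then $S^0_j(u)\ge0$.
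\end{Theorem}

\begin{proof}
For the first assertion, decrease $s$ so that $2<s<3$. Theorem \ref{main} gives
$$
\tbJ(\delta_{\bu}+h)=D\tbJ(\delta_{\bu})[h]+\tfrac12D^2\tbJ(\delta_{\bu})[h,h]+O(\|h\|^s).
$$
For $h=\alpha e_u+\alpha^2\sum_j\mu_je_{v_j}$, this is \eqref{exp} with $y^1=\bS_1(u)\in\cN$ and $y^2=\bS_2(u)$. Lemma \ref{sep} yields \eqref{soc}.

Without constraints, Lemma \ref{real} shows that $\tJ^0(p^\alpha)\ge J^0(\bu)$ for small $\alpha$. The second assertion follows from \eqref{taylor}, with $s>j$ chosen non-integer.
\end{proof}

The following examples mark the limits of these results. In all of them $\cU$ consists of the step functions with values in a finite set $U\subset\R$, and $\bu=0$. Write $m(u)=\int_0^1u\,dt$. If $\phi$ is within $C\delta^s$ of a polynomial of degree less than $k$ on every interval of length $\delta$, then $J=\phi\circ m$ satisfies \eqref{S3}.

\begin{Example}[The class $C^s$ is sharp]
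Let $U=\{0,1\}$ and $J=m^s$, with $s>1$ not an integer. Then (S3) holds for $k>s$. For $u=1$, the law of large numbers gives $\tJ(p^\alpha)=\alpha^s$.
\end{Example}

\begin{Example}[Theorem \ref{pmp} fails for $s=1$]
Let $U=\{-1,0,1\}$, and minimize $J^0=-|m|$ subject to $J^1=m=0$. Both functionals satisfy \eqref{S3} with $s=1$ for every $k$, and $\bu$ is optimal. But $H^0(t,\pm1)=1$ and $H^1(t,\pm1)=\mp1$. So \eqref{max} and $\lambda_0\ge0$ force $\lambda=0$.
\end{Example}

\begin{Example}[Theorem \ref{second} fails for $s=2$]
Let $U=\{0,1\}$ and $J=\phi\circ m$, where
$$
\phi(y)=y^2\big(1\pm\cos(\pi\log_2y)\big),\qquad\phi(0)=0 .
$$
Take the plus sign if the ultrafilter contains the even integers, and the minus sign otherwise. Since $\phi''$ is bounded, (S3) holds with $k=s=2$. The control $\bu$ is optimal and $S_1(1)=0$. However,
$$
S_2(1)=\Lim_n\binom{2^n}{2}\big(\phi(2^{1-n})-2\phi(2^{-n})\big)=-2 .
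$$
\end{Example}

\begin{Example}[Generalized limits are needed for $k\ge3$]
Let $U=\{0,1\}$, and let $\pi_\ell$ be averaging over the cells of $\cD_\ell$. Put
$$
J(u)=\sum_{\ell\text{ even}}\|\pi_{\ell+1}u-\pi_\ell u\|_{L^2}^2 .
$$
This is a bounded quadratic form on $L^2$. So (S2) holds, and (S3) holds with $k=3$ and $L=0$. For $u=1$,
$$
J_n(p^\alpha)=\alpha(1-\alpha)\sum_{\ell<n,\ \ell\text{ even}}2^{\ell-n}.
$$
The sum tends to $1/3$ along even $n$ and to $2/3$ along odd $n$.
\end{Example}

\begin{Example}[A delayed control]\label{ex-delay}
Let $U=\{0,1\}$ and
$$
J(u)=m(u)-3\int_0^{1/2}u(t)\,u(t+\tfrac12)\,dt .
$$
Second differences vanish inside each half of $[0,1)$, so (S3) holds with $k=2$ and every $s$. For $u=1$ we get $\tJ(p^\alpha)=\alpha-\frac32\alpha^2$. Periodic chattering with period $1/(2j+1)$ gives instead $\alpha-\frac32(2\alpha-1)^+$, which has a corner. Thus the random choices in \eqref{Jn} cannot simply be replaced by periodic ones.

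Here $H(t,1)=-1$, so the maximum condition holds strictly. Nevertheless, the indicator of $[0,\ve)\cup[\frac12,\frac12+\ve)$ has cost $-\ve$. Hence strict forms of our conditions do not imply local optimality under (S1)--(S3).
\end{Example}

\sect{Applications} Let $W$ be a Brownian motion on a filtered probability space; for ease of notation it is one-dimensional. Let $\cU$ be the set of progressively measurable processes with values in an arbitrary measurable space. We regard them as maps from $[0,1)$ to a set of random variables, so (S1) holds. Consider the state equation, in a Euclidean space,
\begin{equation}\label{sve}
x(t)=x_0+\int_0^ta_1(t-\tau)\,b(\tau,x(\tau),u(\tau))\,d\tau+\int_0^ta_2(t-\tau)\,\sigma(\tau,x(\tau),u(\tau))\,dW(\tau),
\end{equation}
and the functional
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^1f(t,x(t),u(t))\,dt+g(x(1))\Big].
\end{equation}

(S4) The scalar Borel kernels satisfy $|a_1(t)|\le t^{\beta-1}$ and $|a_2(t)|\le t^{\beta-1/2}$ on $(0,1]$, where $0<\beta\le1$. The functions $b,\sigma,f,g$ are measurable and $k$ times continuously differentiable in $x$. They are bounded together with these derivatives.

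\smallskip
Picard iteration gives a unique solution, bounded in every $L^q$, $q<\infty$, uniformly in $t$ and $u$. For $a_2(t)=t^{\beta-1/2}$, the number $\beta$ is the Hurst exponent. It\^o equations are the case $a_1=a_2=1$, $\beta=1/2$.

To describe $\tJ$, fix $\bu$ and $u$. For $\varphi=b,\sigma,f$, write $\bar\varphi(t,x)=\varphi(t,x,\bu(t))$ and $\delta\varphi(t,x)=\varphi(t,x,u(t))-\bar\varphi(t,x)$. For a Lipschitz function $\xi$ and a continuous martingale $\eta$, consider
\begin{equation}\label{rel}
\begin{aligned}
x(t)&=x_0+\int_0^ta_1(t-\tau)\big(\bar b\,d\tau+\delta b\,d\xi\big)+\int_0^ta_2(t-\tau)\big(\bar\sigma\,dW+\delta\sigma\,d\eta\big),\\
\mathcal J(\xi,\eta)&=\E\Big[\int_0^1\big(\bar f\,d\tau+\delta f\,d\xi\big)+g(x(1))\Big],
\end{aligned}
\end{equation}
with coefficients evaluated at $(\tau,x(\tau))$. Let $B$ be an independent Brownian motion on an auxiliary space. Additional noise of this kind is familiar from relaxation by martingale measures \cite{EM}.

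\begin{Theorem}\label{app}
Let {\rm (S4)} hold with $k\beta>1$. Then \eqref{cost} satisfies {\rm (S1)--(S3)} with $s=k\beta$, and
\begin{equation}\label{limit}
\lim_{n\to\infty}J_n(p^\alpha)=\mathcal J\big(\alpha t,\ \alpha W+\sqrt{\alpha(1-\alpha)}\,B\big).
\end{equation}
For $j<k\beta$, the sums $S_{j,n}(u)$ converge to the $j$th Taylor coefficient of \eqref{limit} at $\alpha=0$. For costs and constraints of the form \eqref{cost}, Theorem \ref{pmp} applies, and Theorem \ref{second} applies if $k\beta>2$.
\end{Theorem}

\begin{proof}
Take two controls and disjoint elementary sets $E_1,\dots,E_j$, with $1\le j\le k$. Let $E$ be their union and $\ve=|E|^\beta$. Let $\Delta^jx(t)$ be the corresponding alternating sum of the $2^j$ states. We prove by induction on $j$ that, for every $2\le q<\infty$,
\begin{equation}\label{diffx}
y(t):=\|\Delta^jx(t)\|_{L^q}\le C\ve^j,
\end{equation}
with $C$ independent of the controls, the sets and $t$.

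Let $\hat x(z)$, $z\in[0,1]^j$, be the multilinear interpolant of the $2^j$ states at time $t$. For a function $\varphi$ of $x$,
$$
\Delta^j\varphi(x(t))=\int_{[0,1]^j}\partial_{z_1}\cdots\partial_{z_j}\varphi(\hat x(z))\,dz .
$$
A derivative of $\hat x$ in $i$ distinct variables is a convex combination of differences of order $i$. If $\varphi$ has bounded derivatives, the chain rule, H\"older's inequality and the induction hypothesis therefore give
$$
\|\Delta^j\varphi(x(t))\|_{L^q}\le Cy(t)+C\ve^j .
$$
This applies to $g$. It also applies to $b,\sigma,f$ at times outside $E$, where the $2^j$ controls agree. At a time in $E_i$, the alternating sum splits into two differences of order $j-1$, in each of which the control is fixed. So it is $O(\ve^{j-1})$ in $L^q$; for $j=1$ this is just boundedness of the coefficients.

Now
$$
\int_{E\cap[0,t]}(t-\tau)^{\beta-1}d\tau\le C\ve,\qquad\int_{E\cap[0,t]}(t-\tau)^{2\beta-1}d\tau\le C\ve^2 .
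$$
The inequalities of Minkowski, Cauchy--Schwarz and Burkholder--Davis--Gundy, applied to \eqref{sve}, yield
$$
y(t)^2\le C\ve^{2j}+C\int_0^t(t-\tau)^{\beta-1}y(\tau)^2\,d\tau .
$$
The function $y$ is bounded. Multiply by $e^{-Rt}$ and take the supremum in $t$. For large $R$ the integral term is absorbed, and \eqref{diffx} follows. The same estimates give
$$
|\Delta^jJ|\le C\ve^j+C|E|\ve^{j-1}\le C|E|^{j\beta}.
$$
For $j=1$ this gives (S2), and for $j=k$ it gives (S3).

We turn to \eqref{limit}. If $\chi$ is the indicator of an elementary set $E$, then $J(\bu[E,u])=\mathcal J(\xi,\eta)$ with $d\xi=\chi\,dt$ and $d\eta=\chi\,dW$. These pairs, and the pair in \eqref{limit}, satisfy $0\le d\xi\le dt$ and $d\ip{\eta}\le dt$. We discretize \eqref{rel} at a fixed level $\ell$, uniformly over these pairs.

Extend the kernels by zero to negative arguments. Replace $a_i(t-\tau)$ by the average of $a_i(\underline t-\cdot)$ over the cell of $\cD_\ell$ containing $\tau$, where $\underline t$ is the last grid point not exceeding $t$. The errors tend to zero in $L^1(d\tau)$ for $i=1$ and in $L^2(d\tau)$ for $i=2$. They do so uniformly in $t$, by continuity of translation.

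Next replace each of $\bar b,\delta b,\bar\sigma,\delta\sigma,\bar f,\delta f$ by its time average over the preceding cell, and by zero on the first cell. This preserves adaptedness, bounds and Lipschitz constants. For each coefficient, the supremum over $x$ of the error divided by $1+|x|$ is bounded. It tends to zero in measure in time and probability, as one sees from a finite net in a large ball. The discretized states are bounded in $L^4$. The estimate used for \eqref{diffx} now shows that they converge to the true states in $L^2$, uniformly in $t$ and $(\xi,\eta)$. Hence the discretized costs converge uniformly to $\mathcal J$.

It remains to prove \eqref{limit} for a discretized cost. This is the expectation of a bounded random function which depends continuously on the finitely many increments of $\xi$ and $\eta$ over the cells $I\in\cD_\ell$. In $J_n(p^\alpha)$ these increments are
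$$
\sum_{K\subset I}\chi_K2^{-n},\qquad\sum_{K\subset I}\chi_K\,W(K).
$$
Here $K\in\cD_n$, $W(K)$ is the increment of $W$ over $K$, and the $\chi_K$ are independent Bernoulli variables with mean $\alpha$. For almost every path, $\sum_{K\subset I}W(K)^2\to|I|$ and $\max_K|W(K)|\to0$. For such a path, the law of large numbers and Lindeberg's central limit theorem give joint convergence in law to
$$
\alpha|I|,\qquad\alpha W(I)+\sqrt{\alpha(1-\alpha)}\,B(I).
$$
Dominated convergence proves \eqref{limit}. By \eqref{taylor}, $S_j(u)$ is then independent of the ultrafilter for $j<k\beta$, so the needle sums converge.
\end{proof}

\begin{Remark}
A needle of length $\ve$ moves the state of \eqref{sve} by $O(\ve^\beta)$. The direct bound for the remainder of a second-order expansion of the state is therefore $O(\ve^{3\beta})$, which is $o(\ve)$ only for $\beta>1/3$. Theorem \ref{app} has no such restriction. A smaller $\beta$ only calls for more derivatives of the coefficients.
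\end{Remark}

\begin{Remark}
Take $a_1=1$, $a_2=0$, $g=0$, $\beta=1$, $k=3$, and deterministic controls. Then \eqref{limit} is the relaxed cost used in \cite{Lou}, where its first two derivatives are computed. Our $H(t,v)$ is the usual Hamiltonian at $v(t)$ minus its value at $\bu(t)$. For singular $u$, the number $-S_2(u)$ is the double integral of \cite[Theorem 4.1]{Lou}. For such data, Theorems \ref{pmp} and \ref{second} without constraints reduce to the maximum principle and to that theorem.
\end{Remark}

Controls depending on several variables are covered as well. Interlacing binary digits identifies a cube with $[0,1)$ up to null sets, and turns dyadic intervals into boxes with comparable sides. The last example shows why it is useful to require \eqref{S3} only locally.

\begin{Example}[A transport equation]\label{ex-transport}
On the unit square, let $x_t=u(t,y)\,x$ and $x(0,y)=1$, with $u(t,y)\in\{0,1\}$. Let $J(u)=\int_0^1x(1,y)\,dy$. This functional is bounded and Lipschitz for $d$. With $\eta_i(y)=\int_0^11_{E_i}(v-u)\,dt$, and $x$ the state of $u$,
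$$
\Delta^kJ(u,v;E_1,\dots,E_k)=\int_0^1x(1,y)\prod_{i=1}^k\big(e^{\eta_i(y)}-1\big)\,dy .
$$
The sides of a dyadic box $I$ are at most $\sqrt{2|I|}$. So (S3) holds with $s=(k+1)/2$ for every $k\ge2$, and Theorem \ref{main} applies at all orders.

On the other hand, take $u=0$, $v=1$ and $E_i=T_i\times[0,2^{-n})$, with fixed disjoint dyadic intervals $T_i$. Then
$$
\Delta^kJ=2^{-n}\prod_{i=1}^k\big(e^{|T_i|}-1\big),
$$
which is comparable to the total measure of the needles. Thus, if $|I|$ in \eqref{S3} were replaced by that total measure, the estimate would fail for every $k$ and every $s>1$.
\end{Example}

\footnotesize
\begin{thebibliography}{99}

\bibitem{AS} R. J. Aumann and L. S. Shapley, ``Values of Non-Atomic Games'', Princeton University Press, Princeton, 1974.

\bibitem{DZ} L. Deng and X. Zhang, Second order necessary conditions for endpoints-constrained optimal control problems on Riemannian manifolds, J. Differential Equations, 272 (2021), pp. 854--910.

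\bibitem{DG} M. Duerinckx and A. Gloria, Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius--Mossotti formulas, Arch. Ration. Mech. Anal., 220 (2016), pp. 297--361.

\bibitem{EM} N. El Karoui and S. M\'el\'eard, Martingale measures and stochastic calculus, Probab. Theory Related Fields, 84 (1990), pp. 83--101.

\bibitem{Fa} H. O. Fattorini, A unified theory of necessary conditions for nonlinear nonconvex control systems, Appl. Math. Optim., 15 (1987), pp. 141--185.

\bibitem{FP} D. Feyel and A. de La Pradelle, Curvilinear integrals along enriched paths, Electron. J. Probab., 11 (2006), pp. 860--892.

\bibitem{GK} R. Gabasov and F. M. Kirillova, High order necessary conditions for optimality, SIAM J. Control, 10 (1972), pp. 127--168.

\bibitem{Ga} R. V. Gamkrelidze, On some extremal problems in the theory of differential equations with applications to the theory of optimal control, SIAM J. Control, 3 (1965), pp. 106--128.

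\bibitem{Gu} M. Gubinelli, Controlling rough paths, J. Funct. Anal., 216 (2004), pp. 86--140.

\bibitem{Ha} Y. Hamaguchi, Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: an infinite dimensional approach, preprint, 2025.

\bibitem{Io} A. D. Ioffe, Towards the theory of strong minimum. A view from variational analysis, arXiv:1904.10647.

\bibitem{Jo} J.-L. Journ\'e, A regularity lemma for functions of several variables, Rev. Mat. Iberoamericana, 4 (1988), pp. 187--193.

\bibitem{Lou} H. Lou, Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp. 1445--1464; arXiv:1008.1020.

\bibitem{Ne} L. W. Neustadt, ``Optimization: A Theory of Necessary Conditions'', Princeton University Press, Princeton, 1976.

\bibitem{Ow} G. Owen, Multilinear extensions of games, Management Sci., 18 (1972), pp. 64--79.

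\bibitem{Pe} S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim., 28 (1990), pp. 966--979.

\bibitem{PS} N. Pogodaev and M. Staritsyn, Super-duality and necessary optimality conditions of order ``infinity'' in optimal control theory, arXiv:2502.01274.

\bibitem{WY} T. Wang and J. Yong, Spike variations for stochastic Volterra integral equations, SIAM J. Control Optim., 61 (2023), pp. 3608--3634.

\bibitem{Wa} J. Warga, A second-order condition that strengthens Pontryagin's maximum principle, J. Differential Equations, 28 (1978), pp. 284--307.

\bibitem{ZZ} H. Zhang and X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Part II: The general case, SIAM J. Control Optim., 55 (2017), pp. 2841--2875.

\end{thebibliography}
\end{document}
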